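\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{\bf A Folk Theorem for the Set Value of the\\ Frictionless Kyle-Back Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
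\maketitle

\begin{abstract}
Qiao and Zhang defined the set value of the continuous time Kyle-Back game as the set of limits of the insider's payoffs over approximate equilibria. They showed that in Back's Gaussian example it contains the payoff of the bridge equilibrium. We determine all integrable elements of this set, in the model without trading costs or rate constraints, for every nondegenerate prior of finite variance. They are exactly the convex functions of the asset value whose convex conjugate has nonpositive Gaussian mean. These functions form an unbounded set which depends on the prior only through its null sets. The answer is unchanged if the price must be uniformly close to the Bayesian price, and equal to it until just before the terminal time. When trading rates are bounded by $L\to\infty$ and the uniform pricing error is $\e\to0$, there is a phase transition: only Back's payoff survives if $\e L\to0$, and the whole set appears if $\e L\to\infty$. Finally, under exact Bayesian pricing, the least regret of a strategy bounded by $L$, against deviations with arbitrary bounds, is of order $L^{-2}$.
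\end{abstract}

\noindent{\bf Keywords.} Kyle-Back model, set value, approximate equilibrium, folk theorem, optimal transport

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A27, 91G15, 60H30

\section{Introduction}

In the model of Kyle \cite{Kyle} and Back \cite{Back}, an insider who knows the terminal value $V$ of an asset hides his orders among those of noise traders. A market maker quotes the conditional expectation of $V$ given the total order. In Back's equilibrium the insider steers the total order along a Brownian bridge. Back-Cocquemas-Ekren-Lioui \cite{BCEL} constructed this equilibrium for every prior $\mu$ of finite variance, and identified the insider's payoff $J^\mu(v)$, given $V=v$, as an optimal transport potential.

Qiao-Zhang \cite{QZ} recast the game in weak formulation, with bounded trading rates. Following Feinstein-Rudloff-Zhang \cite{FRZ}, they introduced its set value $\VV$, which collects the limits of the insider's payoffs over $\e$-equilibria. For finitely many asset values, and under regularity conditions on the Hamiltonian, they proved that $\VV$ is compact. Those conditions exclude the classical frictionless model. For that model they proved, by truncating the bridge, that $J^\mu\in\VV$ when $\mu$ is standard normal, and they expected this to hold more generally. One would like to improve the inclusion to the identity $\VV=\{J^\mu\}$, or at least to retain compactness. We show that both fail, and we find exactly how large $\VV$ is among integrable payoffs.

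Other work on approximate equilibria also constructs them near a classical equilibrium. Li-Xing \cite{LX} do so in Glosten-Milgrom markets with small orders. Sonntag \cite{Sonntag} does so for discrete auctions, with exact Bayesian prices and an error of the order of the auction interval. \c{C}etin-Larsen \cite{CL} study a different kind of robustness, the stability of policy iteration in discrete time. We know of no earlier description of all approximate equilibrium payoffs in the frictionless Kyle-Back model.

Our main result, Theorem \ref{thm-folk}, is a folk theorem. Let the horizon be $1$, let $\mu$ be nondegenerate with finite variance, and let $G$ be standard normal. An integrable function $J$ belongs to $\VV$ if and only if it is convex and its conjugate satisfies $\E[J^*(G)]\le0$. These two conditions hold for the insider's optimal payoff against an arbitrary pricing rule, rational or not. So approximate rationality of the price puts no further restriction on payoffs. For a standard normal prior, $\VV$ contains $\frac{v^2}{2\lambda}+\frac\lambda2$ for every $\lambda>0$, whereas Back's equilibrium has $\lambda=1$. In particular, some types of the insider may earn much less than in Back's equilibrium.

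The conclusion does not depend on the norm in which \cite{QZ} measures the pricing error. Our price is within $\e$ of the Bayesian price along almost every path and at all times, and it equals the Bayesian price outside an arbitrarily short final interval. Our strategies have rates of order $1/\e$, and this order is optimal. More precisely, let rates be bounded by $L\to\infty$ and the pricing error by $\e\to0$. Theorem \ref{thm-phase} shows that the only limiting payoff is $J^\mu$ if $\e L\to0$, while every payoff of the folk theorem is a limit if $\e L\to\infty$. If $\e L\to\kappa\in(0,\infty)$, the largest expected payoff exceeds Back's by exactly $\kappa$.

We also find how well the bridge can be approximated. The truncation in \cite{QZ} uses rates up to $(|v|+R)R$ and is shown to have error $O(R^{-1/2})$. For every prior as above, Theorem \ref{thm-rate} gives a strategy bounded by $L$ whose regret against its exact Bayesian price is $O(L^{-2})$. It also gives a lower bound of the same order for all such strategies.

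Several ingredients are known. The link between the insider's profit and the maximal covariance of $V$ with a normal variable appears in De Meyer \cite{DM} and in \cite{BCEL}. Strategies given by $h$-transforms, with prices solving the heat equation, are used by \c{C}etin \cite{Cetin}. A strategy whose total order is Brownian earns the same against every pricing rule, a fact also used in \cite{Sonntag}. That small perturbations can greatly enlarge a set of equilibrium payoffs is familiar from repeated games, see Radner \cite{Radner} and Fudenberg-Maskin \cite{FM}. Our construction has a small group of insiders who behave as if the prior were different. They play the role of commitment types, and our logarithmic estimates are in the spirit of the entropy bounds of Gossner \cite{Gossner} and Ekmekci-Gossner-Wilson \cite{EGW}. The new point is to choose the trades of the remaining insiders so that the exact Bayesian price differs from the target price by a small multiple of the mean trading rate. Any gain from this difference is then controlled, path by path, by a log-likelihood.

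Section \ref{sect-model} sets up the model. Section \ref{sect-bridge} treats bounded approximations of the bridge. The folk theorem is proved in Section \ref{sect-folk} and the phase transition in Section \ref{sect-phase}. Two analytic lemmas are proved in the Appendix.

\section{The Kyle-Back model and its set value}
\label{sect-model}

\subsection{The weak formulation}

We use the formulation of \cite{QZ} with no trading cost. By Brownian scaling we take the horizon to be $1$. The total order is the canonical process $B$ on Wiener space, with measure $\PP$ and augmented filtration $(\cF_t)$.

Throughout, the prior $\mu$ has finite variance and is not a Dirac mass. We write $\|\cdot\|$ for the norm of $L^1(\mu)$ and identify functions which agree $\mu$-a.e. For a law $\nu$, let $F_\nu$ be its distribution function, $\bar F_\nu:=1-F_\nu$, and $\sigma_\nu$ its standard deviation. Put $F:=F_\mu$. Let $a<b$ be the endpoints of the support of $\mu$, possibly infinite, and let $I_\mu$ be $(a,b)$ together with those endpoints which are atoms. The variable $G$ is standard normal, with distribution function $\Phi$.

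For $L<\infty$, let $\cA'_L$ be the set of progressively measurable processes $\theta'$ with $|\theta'|\le L$, and let $\cA'_\infty:=\bigcup_L\cA'_L$. If the insider trades at the rate $\theta'$, the law of the total order is
\[
d\PP^{\theta'}:=M^{\theta'}_1d\PP,\qquad
M^{\theta'}_t:=\exp\Big(\int_0^t\theta'_sdB_s-\frac12\int_0^t|\theta'_s|^2ds\Big).
\]
A {\it strategy} is a jointly measurable family $\theta=(\theta^v)_v$ in $\cA'_\infty$. For $L<\infty$ we write $\theta\in\cA_L$ if $\theta^v\in\cA'_L$ for all $v$. The joint law of $(V,B)$ is $\PP^\theta:=\mu(dv)\PP^{\theta^v}$. Expectations under these measures are denoted by $\E^{\theta'}$ and $\E^\theta$. The {\it Bayesian price} is
\begin{equation}\label{bayes}
P^\theta_t:=\E^\theta[V|\cF_t]=\frac1{\bar M_t}\int vM^{\theta^v}_t\mu(dv),
\qquad \bar M_t:=\int M^{\theta^v}_t\mu(dv).
\end{equation}

A {\it pricing rule} is a progressively measurable process $P$ with $\E^{\theta'}\int_0^1|P_t|dt<\infty$ for all $\theta'\in\cA'_\infty$. This makes the payoff
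\[
J(P;v,\theta'):=\E^{\theta'}\Big[\int_0^1(v-P_t)\theta'_tdt\Big]
\]
finite. For $L\le\infty$, define the realized payoff, the optimal payoff and the {\it regret} by
\[
J^{P,\theta}(v):=J(P;v,\theta^v),\quad
\bar J^P_L(v):=\sup_{\theta'\in\cA'_L}J(P;v,\theta'),\quad
R_L(P,\theta):=\int\big[\bar J^P_L-J^{P,\theta}\big]d\mu .
\]
The function $\bar J^P_L$ is a supremum of affine functions, one of which is zero. It is therefore convex and nonnegative.

Let $\theta\in\cA_L$. By the stochastic Fubini theorem,
\begin{equation}\label{bartheta}
\bar M=M^{\bar\theta},\qquad\text{where}\quad
\bar\theta_t:=\E^\theta[\theta^V_t|\cF_t]=\frac1{\bar M_t}\int\theta^v_tM^{\theta^v}_t\mu(dv).
\end{equation}
Both $(\int_0^1|P^\theta_t|^2dt)^{1/2}$ and $d\PP^{\theta'}/d\PP^{\bar\theta}$ lie in $L^2(\PP^{\bar\theta})$, so the former is $\PP^{\theta'}$-integrable. Hence, whenever $P-P^\theta$ is bounded, $P$ is a pricing rule, and the Burkholder-Davis-Gundy inequality gives
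\begin{equation}\label{JdB}
J(P;v,\theta')=\E^{\theta'}\Big[\int_0^1(v-P_t)dB_t\Big],\qquad\theta'\in\cA'_\infty .
\end{equation}
For $\theta\in\cA_L$ and any pricing rule $P$, the insider's expected gain from the pricing error is
\[
S(P,\theta):=\E^\theta\Big[\int_0^1(P^\theta_t-P_t)\theta^V_tdt\Big].
\]

\subsection{The set value and Back's payoffs}

The following is the definition of \cite[Section 5]{QZ}.

\begin{defn}\label{defn-V}
A pair $(P,\theta)$ is an $\e$-equilibrium if
\[
R_\infty(P,\theta)\le\e\qquad\text{and}\qquad\E\Big[\int_0^1|P_t-P^\theta_t|^2dt\Big]\le\e^2 .
\]
The set value $\VV$ consists of the measurable functions $J$ such that, for every $\e>0$, some $\e$-equilibrium satisfies $\|J^{P,\theta}-J\|\le\e$.
\end{defn}

We shall describe $\VV\cap L^1(\mu)$, which is all of $\VV$ when $\mu$ has finite support. For $x\in[0,1]$, set
\[
\cI(x):=\Phi'(\Phi^{-1}(x)),\qquad\psi(x):=\E\big[(\Phi^{-1}(x)-G)^+\big].
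\]
On $(0,1)$ we have $\cI'=-\Phi^{-1}$, $\cI''=-1/\cI$, $\psi(x)=\cI(x)-x\cI'(x)$ and $\psi(1-x)=\cI(x)+(1-x)\cI'(x)$. For a law $\nu$, define
\begin{equation}\label{Jnu}
J^\nu(v):=\int_{-\infty}^v\psi(F_\nu(w))dw+\int_v^\infty\psi(\bar F_\nu(w))dw,
\qquad\cC(\nu):=\int_\R\cI(F_\nu(w))dw .
\end{equation}
When $\nu$ has finite variance, $J^\nu$ is an explicit form of the insider's payoff in Back's equilibrium with prior $\nu$; compare \cite[Theorem 3.2]{BCEL} with \eqref{repr} below. For instance, $J^\nu(v)=(v^2+1)/2$ if $\nu$ is standard normal. Our proofs use only the formula \eqref{Jnu}. By Tonelli's theorem, for $\nu\ll\mu$,
\begin{equation}\label{tangent}
\int J^\mu d\nu=\int_a^b\big[\psi(F)\bar F_\nu+\psi(\bar F)F_\nu\big]dw
=\int_a^b\big[\cI(F)+\cI'(F)(F_\nu-F)\big]dw .
\end{equation}
In particular $\int J^\mu d\mu=\cC(\mu)$.

Let $V\sim\nu$ have finite variance, let $W$ be a standard normal variable on the same space, and put $z_w:=\Phi^{-1}(F_\nu(w))$. We have $\E[VW]=\int\E[W\1_{\{V>w\}}]dw$ and $\cI(F_\nu(w))=\E[W\1_{\{W>z_w\}}]$. Since $\{V>w\}$ and $\{W>z_w\}$ have the same probability,
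\begin{equation}\label{gap}
\cC(\nu)-\E[VW]=\int_{\{0<F_\nu<1\}}\E\Big[(W-z_w)^+\1_{\{V\le w\}}+(W-z_w)^-\1_{\{V>w\}}\Big]dw .
\end{equation}
Thus $\cC(\nu)$ is the maximum of $\E[VW]$ over all couplings, attained when $V$ is a nondecreasing function of $W$. In particular it is finite.

Finally, for $J\in L^1(\mu)$ put $J^*(q):=\operatorname*{ess\,sup}_v\,[vq-J(v)]$, the essential supremum being taken under $\mu$. Our candidate for the set value is
\begin{equation}\label{JJ}
\JJ:=\big\{J\in L^1(\mu):\ J\text{ has a finite convex version on }I_\mu,\ \ \E[J^*(G)]\le0\big\}.
\end{equation}

\section{Bounded approximations of the bridge equilibrium}
\label{sect-bridge}

We keep the trading rate bounded by blurring the endpoint of the bridge with a Laplace variable. The total order then remains a Brownian motion for the market maker.

\begin{lem}\label{lem-blur}
Let $\nu$ be a nondegenerate law of finite variance and let $L\ge1$. There exist $\vartheta\in\cA_L$, positive functions $h^v(t,q)$, and a convex function $\phi$ with $\E[\phi(G)]=0$, which have the following properties. Here $u(t,q):=\E[\phi(q+B_{1-t})]$, $p:=\partial_qu$, $\phi^*(v):=\sup_q[vq-\phi(q)]$, and $C$ depends only on $\nu$ and $L$.

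(i) $M^{\vartheta^v}_t=h^v(t,B_t)$, and $C^{-1}e^{-L|q|}\le h^v(t,q)\le Ce^{L|q|}$.

(ii) $|p(t,q)|+|\phi(q)|\le Ce^{L|q|}$, $\int_0^tp(s,B_s)dB_s=u(t,B_t)$, and
\[
\int h^v\nu(dv)=1,\qquad\int vh^v\nu(dv)=p,\qquad\int\vartheta^v_tM^{\vartheta^v}_t\nu(dv)=0 .
\]

(iii) $\partial_qp$ is positive and continuous on $[0,1]\times\R$, and $|\partial_tp|\le\frac L2\partial_qp$ for $t<1$. The range of $p(t,\cdot)$ is the interior of the convex hull of the support of $\nu$.

(iv) With $\pi:=\int v\,\E^{\vartheta^v}[B_1]\nu(dv)$, we have
$\pi\le\cC(\nu)\le\int\phi^*d\nu\le\pi+\sqrt5\,\sigma_\nu L^{-2}$.
\end{lem}

\begin{proof}
{\bf Step 1.} Let $\xi$ be independent of $B$ with density $\frac L2e^{-L|x|}$, and put $Y:=B_1+\xi$. Let $k_t$ be the density of $B_{1-t}+\xi$. Then $k_0$ is the density of $Y$, each $\log k_t$ is $L$-Lipschitz, and $k_t(y)$ is comparable to $e^{-L|y|}$. Choose a nondecreasing $g$ with $g(Y)\sim\nu$, and let $\Lambda(v,dy)$ be a regular conditional law of $Y$ given $g(Y)=v$. Define
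\[
h^v(t,q):=\int\frac{k_t(y-q)}{k_0(y)}\Lambda(v,dy).
\]
Then $h^v(t,B_t)$ is a martingale of mean one, and $\log h^v(t,\cdot)$ is $L$-Lipschitz. These two facts give the bounds in (i). The function $h^v$ solves the backward heat equation for $t<1$, so (i) holds with $\vartheta^v_t:=\partial_q\log h^v(t,B_t)\1_{\{t<1\}}$. By construction $(g(Y),B)$ has law $\nu(dv)\PP^{\vartheta^v}$, so $\pi=\E[g(Y)B_1]$. Moreover,
\[
\int h^v(t,q)\nu(dv)=\int k_t(y-q)dy=1,\qquad
\int vh^v(t,q)\nu(dv)=\E[g(q+B_{1-t}+\xi)].
\]
Differentiating the first identity in $q$ gives the last identity in (ii).

{\bf Step 2.} Since $g(Y)$ is integrable, $g$ is integrable against $e^{-L|y|}dy$. By Fubini's theorem so are its primitives. Let $\phi_0$ be the primitive with $\E[\phi_0(Y)]=0$, and put $\phi(q):=\E[\phi_0(q+\xi)]$. Then $\phi$ is convex, $u(0,0)=\E[\phi(G)]=0$, and $p(t,q)=\E[g(q+B_{1-t}+\xi)]$. The rest of (ii) now follows from (i) and It\^o's formula.

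Next, $\partial_qp(t,q)=\int k_t(y-q)dg(y)$. This function is positive and its logarithm is $L$-Lipschitz in $q$. It is jointly continuous, being the heat extension of its values at $t=1$. The heat equation gives $|\partial_tp|=\frac12|\partial_{qq}p|\le\frac L2\partial_qp$. By monotone convergence, $p(t,q)$ tends to $\inf g$ and $\sup g$ as $q\to-\infty$ and $q\to\infty$. This proves (iii).

{\bf Step 3.} The first inequality in (iv) follows from \eqref{gap}. For any law $\nu'$ of finite variance, take $V'\sim\nu'$ nondecreasing in $G$. Then
\begin{equation}\label{fenchel}
\int\phi^*d\nu'\ge\E[V'G-\phi(G)]=\cC(\nu'),
\end{equation}
which includes the second inequality. By Jensen's inequality $\phi\ge\phi_0$, and hence
\[
\int\phi^*d\nu\le\E[\phi_0^*(g(Y))]=\E[Yg(Y)-\phi_0(Y)]=\pi+\E[\xi g(Y)].
\]
For smooth compactly supported $f$, integration by parts, first in $\xi$ and then in $B_1$, gives
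\[
\E[\xi f(Y)]=L^{-2}\E[(1+L|\xi|)f'(Y)]=L^{-2}\E[(1+L|\xi|)B_1f(Y)].
\]
By density in $L^2$, the two outer terms also agree for $f=g$. The variable $(1+L|\xi|)B_1$ has mean $0$ and variance $5$. Thus $\E[\xi g(Y)]\le\sqrt5\,\sigma_\nu L^{-2}$.
\end{proof}

The next proposition bounds what the insider can guarantee and what he can earn.

\begin{prop}\label{prop-bounds}
Let $P$ be a pricing rule and $2\le L<\infty$.

(i) For every law $\nu$ of finite variance, $\int\bar J^P_Ld\nu\ge\cC(\nu)-\sqrt5\,\sigma_\nu L^{-2}$.

(ii) There is $c_\mu>0$, depending only on $\mu$, such that for all $\theta\in\cA_L$,
\[
\int J^{P,\theta}d\mu\le\cC(\mu)-c_\mu L^{-2}+S(P,\theta).
\]
\end{prop}

\begin{proof}
(i) If $\nu$ is a Dirac mass, use $\bar J^P_L\ge0$. Otherwise take $\vartheta$ from Lemma \ref{lem-blur}. By the last identity in part (ii) of that lemma, the price drops out of $\int J(P;v,\vartheta^v)\nu(dv)$, which therefore equals $\pi$. Now use part (iv).

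(ii) Under $\PP^\theta$, the process $\beta:=B-\int_0^\cdot\theta^V_tdt$ is a Brownian motion for the filtration $\sigma(V)\vee\cF_t$. By \eqref{bartheta}, $W:=B-\int_0^\cdot\bar\theta_tdt$ is a Brownian motion for $\cF_t$. Since $\E^\theta[P^\theta_t\theta^V_t]=\E^\theta[V\bar\theta_t]$,
\[
\int J^{P,\theta}d\mu-S(P,\theta)=\E^\theta\Big[\int_0^1V(\theta^V_t-\bar\theta_t)dt\Big]
=\E^\theta[V(W_1-\beta_1)]=\E^\theta[VW_1].
\]
We apply \eqref{gap} to $(V,W_1)$. Put $s:=1-L^{-2}\ge\frac34$. The increments of $W$ and $\beta$ over $[s,1]$ differ by at most $2/L$. So on the event $\{|W_s-z_w|\le1/L\}$,
\[
(W_1-z_w)^\pm\ge\big(\pm(\beta_1-\beta_s)-3/L\big)^+ .
\]
Conditioning on $\sigma(V)\vee\cF_s$, we see that the integrand in \eqref{gap} is at least
\[
L^{-1}\,\E[(G-3)^+]\;\PP^\theta\big(|W_s-z_w|\le1/L\big).
\]
For $w$ in a fixed compact subinterval of $(a,b)$, $z_w$ is bounded, so this is at least a constant times $L^{-2}$. Integrating over that subinterval completes the proof.
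\end{proof}

\begin{thm}\label{thm-rate}
For $2\le L<\infty$,
\[
c_\mu L^{-2}\ \le\ \inf_{\theta\in\cA_L}R_\infty(P^\theta,\theta)\ \le\ \sqrt5\,\sigma_\mu L^{-2}.
\]
\end{thm}

\begin{proof}
Letting $L\to\infty$ in Proposition \ref{prop-bounds} (i) gives $\int\bar J^P_\infty d\mu\ge\cC(\mu)$ for every pricing rule $P$. The lower bound then follows from Proposition \ref{prop-bounds} (ii), since $S(P^\theta,\theta)=0$.

For the upper bound, apply Lemma \ref{lem-blur} with $\nu=\mu$. Then $P^\vartheta_t=p(t,B_t)$, so
\[
\int_0^1(v-P^\vartheta_t)dB_t=vB_1-\phi(B_1)\le\phi^*(v).
\]
By \eqref{JdB} the optimal payoff is at most $\phi^*$. The mean realized payoff is $\pi$, and Lemma \ref{lem-blur} (iv) concludes the proof.
\end{proof}

To pass from mean payoffs to payoff functions we use the following stability estimate, proved in the Appendix.

\begin{lem}\label{lem-stab}
Let $J\in L^1(\mu)$ and $\Delta>0$. Assume that $\int Jd\mu\le\cC(\mu)+\Delta$, and that $\int Jd\nu\ge\cC(\nu)-\Delta$ for every law $\nu\le2\mu$. Then $\|J-J^\mu\|\le C(\sqrt\Delta+\Delta)$, where $C$ depends only on $\sigma_\mu$.
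\end{lem}

Apply this lemma with $\nu$ as the prior, using \eqref{fenchel} and Lemma \ref{lem-blur} (iv). It shows that the function $\phi$ of Lemma \ref{lem-blur} satisfies
\begin{equation}\label{phiconv}
\phi^*\to J^\nu\quad\text{in }L^1(\nu),\qquad\text{as }L\to\infty .
\end{equation}
Together with the proof of Theorem \ref{thm-rate}, this gives $J^\mu\in\VV$. So \cite[Proposition 5.3]{QZ} extends to every nondegenerate prior of finite variance.

\section{A folk theorem for the set value}
\label{sect-folk}

\begin{thm}\label{thm-folk}
Let $\mu$ be nondegenerate with finite variance. Then
\[
\VV\cap L^1(\mu)=\JJ .
\]
Moreover, for every $J\in\JJ$ and $\delta\in(0,1)$ there is a constant $C$ with the following property. For each $\e\in(0,1/C]$, there exist a strategy $\theta\in\cA_{C/\e}$ and a pricing rule $P$ such that
\begin{equation}\label{strong}
|P_t-P^\theta_t|\le\e\1_{\{t>1-\delta\}}\ \text{ for all }t,\text{ a.s.},\qquad
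R_\infty(P,\theta)\le\delta,\qquad\|J^{P,\theta}-J\|\le\delta .
\end{equation}
\end{thm}

\begin{eg}
(i) Let $\mu$ be standard normal, as in \cite[Section 5.1]{QZ}. For $m\in\R$, $\lambda>0$ and $c\ge0$, the function
\[
J(v)=\frac{(v-m)^2}{2\lambda}+\frac\lambda2+c
\]
has $\E[J^*(G)]=-c$, and so belongs to $\VV$. Back's payoff corresponds to $(m,\lambda,c)=(0,1,0)$.

(ii) Let $\mu$ have support $\{0,1\}$, and write $y_i=J(i)$. Whatever the two probabilities are,
\[
\VV=\big\{(y_0,y_1):\ y_0\ge\E[(G+y_0-y_1)^+]\big\}.
\]
The boundary of this set is the curve of Back's payoffs $(\psi(1-x),\psi(x))$, $0<x<1$, for all possible priors. The payoff of either type can be arbitrarily close to zero.
\end{eg}

We first show that the conditions in \eqref{JJ} are necessary. We then construct an exactly Bayesian price under which the insider's gain falls short of the target payoff by an observable amount. Finally we return this amount to him through a small pricing error.

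\subsection{The necessary conditions}

No rationality of the price is needed here.

\begin{prop}\label{prop-nec}
Let $P_n$ be pricing rules and let $L_n\in[2,\infty]$ tend to $\infty$. If $J\in L^1(\mu)$ and $\|\bar J^{P_n}_{L_n}-J\|\to0$, then $J\in\JJ$.
\end{prop}

\begin{proof}
Pass to a subsequence which converges pointwise to $J$ on a set $E$ of full measure. Then $\limsup_n\bar J^{P_n}_{L_n}$ is convex and nonnegative, and it equals $J$ on $E$. It is thus finite on the convex hull of $E$, which contains $I_\mu$.

Fix $v_1,\dots,v_m\in E$, and let $\nu$ be the law of a maximizer $v_i$ of $v_iG-J(v_i)$. Since $\nu$ is carried by a finite subset of $E$, Proposition \ref{prop-bounds} (i) gives $\int Jd\nu\ge\cC(\nu)$ in the limit. Then, by \eqref{gap},
\[
\E\Big[\max_{i\le m}\big(v_iG-J(v_i)\big)\Big]\le\cC(\nu)-\int Jd\nu\le0 .
\]
Let $(v_i,J(v_i))$ run through a countable dense subset of the graph of $J$ over $E$. Monotone convergence yields $\E[J^*(G)]\le0$.
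\end{proof}

\subsection{A Bayesian price which enforces a given payoff}

The following approximation is proved in the Appendix.

\begin{lem}\label{lem-dense}
Every $J\in\JJ$ is a limit in $L^1(\mu)$ of functions $J^\nu+c_0$, where $c_0>0$ and $\nu=\rho\mu$ is a law with $0<\inf\rho\le\sup\rho<\infty$.
\end{lem}

The next proposition is the main step of the paper.

\begin{prop}\label{prop-main}
Let $J\in\JJ$ and $\delta>0$. There exist $\hat J$ with $\|\hat J-J\|\le\delta$, a strategy $\theta\in\cA_{L_1}$ for some $L_1<\infty$, and a bounded, continuous, nondecreasing, adapted process $D\ge0$, such that for $\mu$-a.e.\ $v$,
\begin{equation}\label{Pi}
\Pi^v:=\hat J(v)-\int_0^1(v-P^\theta_t)dB_t-D_1\ \ge\ 0\qquad\text{a.s.},
\end{equation}
and $\E^\theta[\Pi^V]\le2\delta$.
\end{prop}

\begin{proof}
We proceed in five steps.

\medskip
\noindent{\bf Step 1.} We first fix the target price. By Lemma \ref{lem-dense} and \eqref{phiconv}, we may choose $\nu=\rho\mu$, $c_0>0$ and $L\ge1$ so that $\hat J:=\phi^*+c_0$ satisfies $\|\hat J-J\|\le\delta$. Here $\rho$ is bounded above and away from zero, and $\phi,u,p,h,\vartheta$ are given by Lemma \ref{lem-blur}. Put
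\[
U^v_t:=\rho(v)h^v(t,B_t),\qquad P^\circ_t:=p(t,B_t),\qquad
\Gamma(v,q):=\phi(q)+\phi^*(v)-vq\ge0 .
\]
Then $dU^v=\vartheta^vU^vdB$, $\ C^{-1}e^{-L|B_t|}\le U^v_t\le Ce^{L|B_t|}$, and
\begin{equation}\label{U}
\int U^v_t\mu(dv)=1,\qquad\int vU^v_t\mu(dv)=P^\circ_t,\qquad\int\vartheta^v_tU^v_t\mu(dv)=0 .
\end{equation}

For $\mu$-a.e.\ $v$, the infimum of $\Gamma(v,q)$ over rational $q$ is zero. By dominated convergence there are $q_1,\dots,q_\ell$ with $\int\min_j\Gamma(v,q_j)\mu(dv)<\delta$. Partition $\R$ into sets $E_j$ according to a minimizing index. Put $\chi_j:=(1-\gamma)\1_{E_j}+\gamma/\ell$, so that $\sum_j\chi_j=1$. For small $\gamma>0$,
\begin{equation}\label{Gammaj}
\sum_j\Gamma_j(q_j)<\delta,\qquad\text{where}\quad\Gamma_j(q):=\int\Gamma(v,q)\chi_j(v)\mu(dv).
\end{equation}
The barycenter $m_j$ of $\chi_j\mu$ lies in $(a,b)$. By Lemma \ref{lem-blur} (iii), the equation $p(1,q)=m_j$ has a solution, and this solution minimizes $\Gamma_j$. We may therefore assume $p(1,q_j)=m_j$.

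Below, $\eta\in(0,1)$ is small and $K\ge1$ is large. The constants $C,c>0$ may depend on the choices made so far, but not on $\eta$, $K$ or $v$.

\medskip
\noindent{\bf Step 2.} We next define the strategy. Set $r_t:=\eta e^{-2L|B_t|}$ and
\[
n^{j,v}_t:=\chi_j(v)-\eta\rho(v)-\int_0^tr_sU^v_sds,\qquad
w^j_t:=\int n^{j,v}_t\mu(dv),\qquad
m^j_t:=\frac1{w^j_t}\int vn^{j,v}_t\mu(dv).
\]
We have $0\le\chi_j(v)-n^{j,v}_t\le C\eta$. So for small $\eta$, $\frac12\chi_j(v)\le n^{j,v}_t\le1$ and $|m^j_t-m_j|\le C\eta$. In particular $m^j$ stays in a fixed compact subset of $(a,b)$. By \eqref{U}, its time derivative is $\dot m^j_t=r_t(m^j_t-P^\circ_t)/w^j_t$, so $|\dot m^j_t|\le Ce^{-L|B_t|}$. Define
\begin{gather*}
\alpha^j_t:=K(m^j_t-P^\circ_t),\qquad
\cE^j_t:=\exp\Big(\int_0^t\alpha^j_sdB_s-\frac12\int_0^t|\alpha^j_s|^2ds\Big),\\
Z_t:=\sum_j\Big[\eta+\int_0^tr_s\cE^j_sds\Big],\qquad
M^v_t:=\sum_jn^{j,v}_t\cE^j_t+Z_tU^v_t .
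\end{gather*}
One may think of $\ell$ groups of insiders, group $j$ trading at the rate $\alpha^j$. A small and continually replenished further group follows $\vartheta$, as if the prior were $\nu$.

We have $M^v_0=1$. The finite variation terms in $dM^v$ cancel, so $dM^v=\theta^vM^vdB$ with
\begin{equation}\label{theta}
\theta^v_t:=\frac1{M^v_t}\Big[\sum_jn^{j,v}_t\cE^j_t\alpha^j_t+Z_tU^v_t\vartheta^v_t\Big].
\end{equation}
We claim that $\theta$ is uniformly bounded. By Jensen's inequality $u(t,q)\ge\phi(q)\ge xq-\phi^*(x)$ for all $x$. The convex function $\phi^*$ is finite on $(a,b)$, hence locally bounded there. Taking $x=m^j_t\pm c$ with $c$ small, we obtain
\[
\int_0^t(m^j_s-P^\circ_s)dB_s=m^j_tB_t-\int_0^tB_s\dot m^j_sds-u(t,B_t)\le C-c|B_t| .
\]
Thus $\cE^j_t\le e^{K(C-c|B_t|)}$. In particular $\cE^j$ is a bounded martingale and $Z$ is bounded. Since $M^v\ge Z U^v\ge\eta U^v$ and $|\alpha^j_t|\le CKe^{L|B_t|}$,
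\[
|\theta^v_t|\le L+C\eta^{-1}Ke^{CK}e^{(2L-cK)|B_t|}.
\]
So for $K\ge2L/c$ we have $\theta\in\cA_{L_1}$ for some $L_1<\infty$, and $M^{\theta^v}=M^v$.

\medskip
\noindent{\bf Step 3.} We now prove \eqref{Pi}. By \eqref{bayes}, \eqref{bartheta}, \eqref{U} and \eqref{theta},
\[
\bar M=\sum_jw^j\cE^j+Z,\qquad
\bar M(P^\theta-P^\circ)=\sum_jw^j\cE^j(m^j-P^\circ),\qquad
\bar M\bar\theta=\sum_jw^j\cE^j\alpha^j .
\]
Comparing the last two identities gives
\begin{equation}\label{key}
P^\theta=P^\circ+\bar\theta/K .
\end{equation}
Since $\bar M=M^{\bar\theta}$, it follows that
\[
\int_0^1P^\theta_tdB_t=\phi(B_1)+\frac1K\log\bar M_1+\frac1{2K}\int_0^1|\bar\theta_t|^2dt .
\]
Define
\[
D_t:=c_0+\frac1K\log Z_t+\frac1{2K}\int_0^t|\bar\theta_s|^2ds .
\]
This process is bounded, continuous and nondecreasing. For fixed $\eta$ and large $K$, we have $D_0=c_0+K^{-1}\log(\ell\eta)\ge0$. Moreover,
\begin{equation}\label{Pi2}
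\Pi^v=\Gamma(v,B_1)+\frac1K\log\frac{\bar M_1}{Z_1},
\end{equation}
and both terms are nonnegative. It remains to estimate their expectations.

\medskip
\noindent{\bf Step 4.} Consider the first term. Fix $j$, and write $\E^j$ for the expectation under $\cE^j_1d\PP$. Define $x_t$ by $p(t,x_t)=m^j_t$. By Lemma \ref{lem-blur} (iii) and the bounds on $m^j$,
\[
|x_t|+|\dot x_t|\le C,\qquad|x_1-q_j|\le C\eta .
\]
Under $\cE^j_1d\PP$, the process $X:=B-x$ has unit diffusion coefficient and drift $\alpha^j-\dot x$. Again by Lemma \ref{lem-blur} (iii), $\alpha^j_t$ has the sign opposite to $X_t$, and $|\alpha^j_t|\ge cK(|X_t|\wedge1)$.

The function $\Psi(y):=\cosh(2Ly)-1$ satisfies $(|y|\wedge1)|\Psi'(y)|\ge\Psi(y)$ and $|\Psi'|+\Psi''\le C(1+\Psi)$. So for large $K$, the drift of $\Psi(X_t)$ is at most $C-\frac12cK\Psi(X_t)$. By localization and Fatou's lemma, $\E^j[\Psi(X_t)]\le Ce^{-cKt/2}+C/K$. Hence
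\begin{equation}\label{lyap}
\sup_t\E^j\big[e^{2L|B_t|}\big]\le C,\qquad
\big(\E^j|B_1-q_j|^2\big)^{1/2}\le C\big(\eta+K^{-1/2}\big).
\end{equation}
Also $\E[e^{2L|B_t|}|\cF_s]\le Ce^{2L|B_s|}$ for $s\le t$, and $\E[\cE^j_s]=1$. By the definitions of $r$ and $Z$,
\begin{equation}\label{Zest}
\sup_t\E\big[Z_te^{2L|B_t|}\big]\le C\eta .
\end{equation}
Note that $|\Gamma_j(q)-\Gamma_j(q_j)|\le Ce^{L|q|}|q-q_j|$ and $\int\Gamma(v,B_1)U^v_1\mu(dv)\le Ce^{2L|B_1|}$. Using $n^{j,v}\le\chi_j(v)$, then \eqref{Gammaj}, \eqref{lyap}, \eqref{Zest} and the Cauchy-Schwarz inequality, we get
\begin{equation}\label{first}
\E^\theta[\Gamma(V,B_1)]\le\sum_j\E^j[\Gamma_j(B_1)]+C\,\E\big[Z_1e^{2L|B_1|}\big]
\le\delta+C\big(\eta+K^{-1/2}\big).
\end{equation}

\medskip
\noindent{\bf Step 5.} Consider the second term in \eqref{Pi2}. By \eqref{lyap} and \eqref{Zest}, $\E^\theta[e^{2L|B_t|}]\le C$, so $\E^\theta|P^\circ_t|^2\le C$. Since $\E^\theta|P^\theta_t|^2\le\int v^2\mu(dv)$, \eqref{key} gives $\E^\theta|\bar\theta_t|^2\le CK^2$. Thus, for $t\ge t_K:=1-K^{-2}$,
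\[
\E^\theta\Big[\log\frac{\bar M_1}{\bar M_t}\Big]=\frac12\E^\theta\Big[\int_t^1|\bar\theta_s|^2ds\Big]\le C,
\qquad\E^\theta[-\log r_t]\le C-\log\eta .
\]
Since $\bar M_t\le\sum_j\cE^j_t+Z_1$ and $r\le1$, we have $\int_{t_K}^1r_t\bar M_tdt\le2Z_1$. By Jensen's inequality,
\[
\log(2K^2Z_1)\ge K^2\int_{t_K}^1\log(r_t\bar M_t)dt .
\]
Combining these estimates,
\begin{equation}\label{second}
\frac1K\E^\theta\Big[\log\frac{\bar M_1}{Z_1}\Big]\le\frac{C+\log(2K^2/\eta)}K .
\end{equation}
Choose first $\eta$ small and then $K$ large. By \eqref{Pi2}, \eqref{first} and \eqref{second}, $\E^\theta[\Pi^V]\le2\delta$.
\end{proof}

\subsection{Paying the shortfall through a small pricing error}

All types of the insider now add the same rapid round trips to their trades. These reveal nothing, and each unit traded earns $\e$ until the shortfall has been paid. Two stopping times prevent any deviation from gaining appreciably more.

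\begin{lem}\label{lem-rebate}
Let $\theta\in\cA_{L_1}$, $\hat J\in L^1(\mu)$, and let $D$ be nondecreasing and adapted, with $0\le D\le\bar D$ for a constant $\bar D$. Assume \eqref{Pi}. Let $t_0\in[0,1)$, $\e,\delta>0$, and $L_2:=\bar D/((1-t_0)\e)$. Then there exist $\tilde\theta\in\cA_{L_1+L_2}$ and a pricing rule $\tilde P$ with $|\tilde P_t-P^{\tilde\theta}_t|\le\e\1_{\{t>t_0\}}$, such that both $R_\infty(\tilde P,\tilde\theta)$ and $\|J^{\tilde P,\tilde\theta}-\hat J\|$ are at most
\[
\E^\theta\big[\Pi^V+D_1-D_{t_0}\big]+(L_1+1)\e+\delta .
\]
\end{lem}

\begin{proof}
We regard adapted processes as nonanticipative functionals of the path. All shifted paths below have laws equivalent to $\PP$, so the choice of versions is immaterial.

\medskip
\noindent{\bf Step 1.} Let $\zeta(t)$ vanish on $[0,t_0]$ and equal $+1$ and $-1$ alternately on $n$ equal subintervals of $(t_0,1]$. Define
\[
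\tau:=\inf\Big\{t:\ L_2\Big|\int_0^tP^\theta_s\zeta(s)ds\Big|\ge\frac\delta4\Big\}\wedge1 .
\]
Since $P^\theta$ has continuous paths, $\PP^\theta(\tau<1)\to0$ as $n\to\infty$. Put
\[
B':=B-L_2\int_0^\cdot\zeta ds,\qquad\tilde\tau:=\tau(B'),\qquad
\Theta_t:=L_2\int_0^{t\wedge\tilde\tau}\zeta ds,\qquad\tilde B:=B-\Theta .
\]
The paths $\tilde B$ and $B'$ agree up to $\tilde\tau$. Hence $\tilde\tau=\tau(\tilde B)$, and
\begin{equation}\label{churn}
\Big|\int_0^1\big(v-P^\theta_t(\tilde B)\big)d\Theta_t\Big|\le e_n(v):=\frac\delta4+\frac{L_2|v|}n .
\end{equation}

Set $\tilde\theta^v:=\theta^v(\tilde B)+\dot\Theta$. Then $\tilde\theta\in\cA_{L_1+L_2}$ and $M^{\tilde\theta^v}=M^{\dot\Theta}\,M^{\theta^v}(\tilde B)$. The first factor does not depend on $v$, so $P^{\tilde\theta}=P^\theta(\tilde B)$. Since $\tilde B$ is a Brownian motion under $\PP^{\dot\Theta}$, the law of $(V,\tilde B)$ under $\PP^{\tilde\theta}$ is $\PP^\theta$. Finally, define
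\[
N_t:=\e\int_0^t\zeta dB,\qquad
\tau':=\inf\{t\ge t_0:N_t\ge D_{t_0}\}\wedge1,\qquad
\tilde P_t:=P^{\tilde\theta}_t-\e\zeta(t)\1_{\{t\le\tau'\}} .
\]

\medskip
\noindent{\bf Step 2.} By \eqref{Pi}, applied to the path $\tilde B$,
\begin{equation}\label{account}
\int_0^1(v-\tilde P_t)dB_t=\hat J(v)-\Pi^v(\tilde B)-\big[D_1(\tilde B)-N_{\tau'}\big]
+\int_0^1\big(v-P^\theta_t(\tilde B)\big)d\Theta_t .
\end{equation}
We have $N_{\tau'}\le D_{t_0}=D_{t_0}(\tilde B)\le D_1(\tilde B)$. So \eqref{JdB} and \eqref{churn} give
\begin{equation}\label{upper}
J^{\tilde P,\tilde\theta}\le\bar J^{\tilde P}_\infty\le\hat J+e_n .
\end{equation}
On the other hand, $N_1=\e\int_0^1\zeta d\tilde B+\e L_2(\tilde\tau-t_0)$. The last term is nonnegative, and it equals $\bar D$ when $\tilde\tau=1$. Thus
\[
D_{t_0}-N_{\tau'}\le(D_{t_0}-N_1)^+\le\e\Big|\int_0^1\zeta d\tilde B\Big|+\bar D\1_{\{\tilde\tau<1\}} .
\]
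Take expectations in \eqref{account} under $\PP^{\tilde\theta}$, and use $\E^\theta|\int_0^1\zeta dB|\le L_1+1$. We obtain
\[
\int\big[\hat J-J^{\tilde P,\tilde\theta}\big]d\mu\le
\E^\theta\big[\Pi^V+D_1-D_{t_0}\big]+(L_1+1)\e+\bar D\,\PP^\theta(\tau<1)+\|e_n\| .
\]
By \eqref{upper}, the regret and $\|J^{\tilde P,\tilde\theta}-\hat J\|$ exceed the left side by at most $2\|e_n\|$. For large $n$ we have $3\|e_n\|+\bar D\,\PP^\theta(\tau<1)\le\delta$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-folk}]
Let $J\in\VV\cap L^1(\mu)$. The $\e$-equilibria in Definition \ref{defn-V} satisfy $\|\bar J^P_\infty-J\|\le2\e$, so $J\in\JJ$ by Proposition \ref{prop-nec}.

Conversely, let $J\in\JJ$ and $\delta':=\delta/6$. Apply Proposition \ref{prop-main} with $\delta'$. Since $D$ is bounded and continuous, there is $t_0\in(1-\delta,1)$ with $\E^\theta[D_1-D_{t_0}]\le\delta'$. For $\e\le\delta'/(L_1+1)$, Lemma \ref{lem-rebate} with $\delta'$ gives a pair whose regret and distance to $\hat J$ are at most $5\delta'$. This pair satisfies \eqref{strong}, and its trading rate is at most $[L_1+\bar D/(1-t_0)]/\e$. As $\e\le\delta$, it is a $\delta$-equilibrium. Since $\delta$ is arbitrary, $J\in\VV$.
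\end{proof}

\begin{rem}
(i) The proof shows that $\VV\cap L^1(\mu)$ is unchanged if the pricing error in Definition \ref{defn-V} is measured in the uniform norm, or in any norm dominated by it. This includes the $L^2$ norm under $\PP^\theta$.

(ii) The two conditions in \eqref{JJ} involve $\mu$ only through its null sets. The prior enters $\JJ$ otherwise only through the requirement of integrability, which is void for a finite support. This is the sense in which the set depends only on the null sets of the prior.

(iii) As in \cite{QZ}, the regret is computed at time $0$. The theorem makes no claim about optimality after unlikely histories, or about the multiplicity of exact equilibria.
\end{rem}

\section{A phase transition under bounded trading rates}
\label{sect-phase}

We now bound the insider's strategy and his deviations by the same $L$. The following estimate shows that a payoff far from Back's requires a substantial regret or a substantial gain from the pricing error.

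\begin{prop}\label{prop-stab}
Let $2\le L<\infty$, $\theta\in\cA_L$, and let $P$ be a pricing rule. Then
\[
\|J^{P,\theta}-J^\mu\|\le C\big(\sqrt\Delta+\Delta\big),\qquad\text{where}\quad
\Delta:=R_L(P,\theta)+S(P,\theta)^++L^{-2},
\]
and $C$ depends only on $\sigma_\mu$.
\end{prop}

\begin{proof}
We may assume $\Delta<\infty$. By Proposition \ref{prop-bounds} (ii), $\int\bar J^P_Ld\mu\le\cC(\mu)+\Delta$. If $\nu\le2\mu$, then $\sigma_\nu\le\sqrt2\sigma_\mu$, so Proposition \ref{prop-bounds} (i) gives $\int\bar J^P_Ld\nu\ge\cC(\nu)-\sqrt{10}\,\sigma_\mu\Delta$. Apply Lemma \ref{lem-stab} to $\bar J^P_L$, and note that $\|\bar J^P_L-J^{P,\theta}\|=R_L(P,\theta)$.
\end{proof}

Fix finite $L_n\to\infty$ and $\e_n\ge0$ with $\e_n\to0$. Let $\VV_*$ be the set of limits in $L^1(\mu)$ of $J^{P_n,\theta_n}$, over all sequences such that
\[
\theta_n\in\cA_{L_n},\qquad|P_n-P^{\theta_n}|\le\e_n,\qquad R_{L_n}(P_n,\theta_n)\to0 .
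\]

\begin{thm}\label{thm-phase}
Let $\mu$ be nondegenerate with finite variance, and assume $\e_nL_n\to\kappa\in[0,\infty]$. Then $\VV_*\subset\JJ$, and the following hold.

(i) If $\kappa=0$, then $\VV_*=\{J^\mu\}$.

(ii) If $0<\kappa<\infty$, then $\max_{J\in\VV_*}\int Jd\mu=\cC(\mu)+\kappa$, attained by $J^\mu+\kappa$. Every $J\in\VV_*$ satisfies $\|J-J^\mu\|\le C(\sqrt\kappa+\kappa)$, where $C$ depends only on $\sigma_\mu$.

(iii) If $\kappa=\infty$, then $\VV_*=\JJ$.
\end{thm}

\begin{proof}
The inclusion $\VV_*\subset\JJ$ follows from Proposition \ref{prop-nec}. We have $|S(P_n,\theta_n)|\le\e_nL_n$. So for $\kappa<\infty$, Propositions \ref{prop-bounds} (ii) and \ref{prop-stab} show that every $J\in\VV_*$ satisfies $\int Jd\mu\le\cC(\mu)+\kappa$ and $\|J-J^\mu\|\le C(\sqrt\kappa+\kappa)$. It remains to construct the limits. Note that $R_{L_n}\le R_\infty$.

(i) The strategies from Theorem \ref{thm-rate} with $L=L_n$ have no pricing error and vanishing regret. Their payoffs converge to $J^\mu$ by Proposition \ref{prop-stab}.

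(ii) Fix $\kappa'\in(0,\kappa)$, $L\ge2$ and $\delta>0$, and take $\vartheta,\phi$ from Lemma \ref{lem-blur} with $\nu=\mu$. Then \eqref{Pi} holds with $\theta=\vartheta$, $D\equiv\kappa'$ and $\hat J=\phi^*+\kappa'$. Indeed $\Pi^v=\phi^*(v)+\phi(B_1)-vB_1$, and $\E^\vartheta[\Pi^V]=\int\phi^*d\mu-\pi\le\sqrt5\,\sigma_\mu L^{-2}$. Apply Lemma \ref{lem-rebate} with $t_0=0$ and $\e=\e_n$. For large $n$, the resulting bound $L+\kappa'/\e_n$ on the rate is at most $L_n$. Now let $L\to\infty$, $\kappa'\to\kappa$ and $\delta\to0$ sufficiently slowly with $n$. By \eqref{phiconv}, $J^\mu+\kappa\in\VV_*$.

(iii) Let $J\in\JJ$ and $\delta\in(0,1)$, and let $C$ be the constant of Theorem \ref{thm-folk}. For large $n$ we have $0<\e_n\le1/C$ and $C/\e_n\le L_n$, so that theorem applies with $\e=\e_n$. Letting $\delta\to0$ sufficiently slowly gives $J\in\VV_*$.
\end{proof}

We finally return to the games with costs in \cite{QZ}. Let the control set be $[-L,L]$, and subtract from the insider's gain a progressively measurable running cost $f_t(\theta')$. Let $\VV^{L,f}$ be the set value of this game, defined as in Definition \ref{defn-V}.

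\begin{cor}\label{cor-cost}
Let $L\ge2$ and $0\le f\le\gamma\le1$. Then every $J\in\VV^{L,f}$ satisfies
\[
\int Jd\mu\le\cC(\mu)-c_\mu L^{-2},\qquad\|J-J^\mu\|\le C\big(L^{-1}+\sqrt\gamma\big),
\]
where $C$ depends only on $\sigma_\mu$.
\end{cor}

\begin{proof}
Let $(P,\theta)$ be an $\e$-equilibrium of the game with cost. Its payoff lies between $J^{P,\theta}-\gamma$ and $J^{P,\theta}$, and $R_L(P,\theta)\le\e+\gamma$. Since $\E[\bar M_1^2]\le e^{L^2}$, the Cauchy-Schwarz inequality gives $|S(P,\theta)|\le Le^{L^2/2}\e$. Apply Propositions \ref{prop-bounds} (ii) and \ref{prop-stab}, and let $\e\to0$.
\end{proof}

\begin{rem}
(i) The cost $f(x)=\gamma(1-\sqrt{1-x^2/L^2})$ satisfies \cite[Assumption 3.1]{QZ}. As $L\to\infty$ and $\gamma\to0$, all elements of the corresponding set values converge to $J^\mu$, while the set value of the limiting game is unbounded. So the set value is discontinuous at the frictionless model.

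(ii) Proposition \ref{prop-stab} also indicates how to recover Back's prediction. In Definition \ref{defn-V}, admit only strategies in $\bigcup_L\cA_L$, and add the condition $S(P,\theta)\le\e$. Letting $L\to\infty$ in the proposition, and using Theorem \ref{thm-rate}, we see that the resulting set value is exactly $\{J^\mu\}$.
\end{rem}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-stab}]
Put $y:=J-J^\mu$. The hypotheses with $\nu=\mu$ give $|\int yd\mu|\le\Delta$. Define
\[
\zeta:=\frac12\Big[\int\operatorname{sgn}(y)d\mu-\operatorname{sgn}(y)\Big],\qquad
\nu:=(1+s\zeta)\mu,\qquad0<s\le\tfrac12 .
\]
Then $|\zeta|\le1$ and $\int\zeta d\mu=0$. So $\nu\le2\mu$ is a law, and $|F_\nu-F|\le s(F\wedge\bar F)$. By concavity, $\cI(x)\ge\frac12\min(x,1-x)$. Hence $|\cI''|\le4/(F\wedge\bar F)$ between $F$ and $F_\nu$. Taylor's formula and \eqref{tangent} give
\[
\cC(\nu)\ge\int J^\mu d\nu-2s^2\int_a^b(F\wedge\bar F)dw\ge\int J^\mu d\nu-2s^2\sigma_\mu ,
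\]
since $\int(F\wedge\bar F)dw$ is the mean distance to a median. Therefore
\[
-\Delta-2s^2\sigma_\mu\le\int yd\nu=\int yd\mu+s\int y\zeta d\mu\le\Delta+\frac s2\big(\Delta-\|y\|\big).
\]
Thus $\|y\|\le\Delta+4\Delta/s+4s\sigma_\mu$. Take $s=\min(\frac12,\sqrt\Delta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-dense}]
We proceed in three steps.

\medskip
\noindent{\bf Step 1.} We first reduce to the case $J=J^\nu+c_0$, with $c_0\ge0$ and $\nu$ carried by the support of $\mu$.

Take a convex version of $J$ on $I_\mu$. Replacing it by its chord on each gap of the support, we may assume that it is affine on these gaps. Suppose that $b\in I_\mu$ and $J$ is discontinuous at $b$. Then there are support points $w_n<b$ with $w_n\uparrow b$. Replace $J$ by its chord on $[w_n,b]$. The resulting functions are convex and at least $J$, so they lie in $\JJ$. They converge to $J$ in $L^1(\mu)$ by bounded convergence. The same applies at $a$. So we may also assume that $J$ is continuous on $I_\mu$, and then $J^*(q)=\sup_{v\in I_\mu}[vq-J(v)]$.

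Let $z$ be the right derivative of $J$ on $(a,b)$. The convex function $J^*$ is finite, because $\E[J^*(G)]\le0$. Hence $z(w)\to\infty$ as $w\to b$ if $b=\infty$, and similarly at $a$. So there is a law $\nu$ with $F_\nu=\Phi(z)$ on $(a,b)$, whose remaining mass sits at the finite endpoints. It gives no mass to the gaps, where $z$ is constant. Since $z$ is nondecreasing, for $v\in I_\mu$,
\[
J^*(q)+J(v)-vq=\sup_{x\in I_\mu}\int_v^x(q-z(w))dw=\int_a^v(z(w)-q)^+dw+\int_v^b(q-z(w))^+dw .
\]
Setting $q=G$ and taking expectations,
\begin{equation}\label{repr}
J=J^\nu-\E[J^*(G)] .
\end{equation}
This is the required form. The constant can be made positive by an arbitrarily small change, so it remains to approximate $J^\nu\in L^1(\mu)$.

\medskip
\noindent{\bf Step 2.} For laws $\nu,\nu'$ carried by the support of $\mu$, Tonelli's theorem gives
\begin{align*}
\|J^\nu\|&=\int_a^b\big[\psi(F_\nu)\bar F+\psi(\bar F_\nu)F\big]dw,\\
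\|J^\nu-J^{\nu'}\|&\le\int_a^b\big[|\psi(F_\nu)-\psi(F_{\nu'})|\bar F+|\psi(\bar F_\nu)-\psi(\bar F_{\nu'})|F\big]dw .
\end{align*}
Weak convergence of laws implies a.e.\ convergence of their distribution functions. So it implies convergence of the payoffs in $L^1(\mu)$, provided the two terms in the first integral are dominated. We check this for the first term; the second is symmetric.

For $\gamma\in(0,1)$ write $\nu^\gamma:=(1-\gamma)\nu+\gamma\mu$. Since $\psi$ is increasing, $\psi(F_{\nu^\gamma})\le\psi(F_\nu)+\psi(F)$. As $J^\nu,J^\mu\in L^1(\mu)$, we get $J^{\nu^\gamma}\to J^\nu$ as $\gamma\to0$.

Now fix $\gamma$. We have $\psi(x)\le1+\Phi^{-1}(x)^+\le C(1-x)^{-1/4}$. So for every law $\nu'$,
\begin{equation}\label{dom}
\psi(F_{(\nu')^\gamma})\bar F\le C\gamma^{-1/4}\bar F^{3/4}\qquad\text{on }(a,b).
\end{equation}
By Chebyshev's inequality, the right side is integrable on every half line $[w_0,\infty)$.

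\medskip
\noindent{\bf Step 3.} Choose support points $a_n\downarrow a$ and $b_n\uparrow b$, equal to the endpoints when these are finite, and fix $w_0<b_1$. Let $\nu_n$ be the image of $\nu$ under $v\mapsto a_n\vee v\wedge b_n$. Then $F_{\nu_n}\le F_\nu$ on $(-\infty,w_0)$. Together with \eqref{dom}, this gives the required domination, so $J^{\nu_n^\gamma}\to J^{\nu^\gamma}$. We may thus assume that $\nu$ has compact support.

For such $\nu$, let $O_{x,n}:=(x-\frac1n,x+\frac1n)$ and $\nu_n:=\int\mu(\,\cdot\,|O_{x,n})\nu(dx)$. The function $x\mapsto\mu(O_{x,n})$ is lower semicontinuous and positive on the support of $\nu$. Hence $d\nu_n/d\mu$ is bounded. The laws $\nu_n$ converge weakly to $\nu$ and are carried by a fixed compact set. To the left of that set $F_{\nu_n^\gamma}\le F$, and elsewhere \eqref{dom} applies. So again $J^{\nu_n^\gamma}\to J^{\nu^\gamma}$. The density of $\nu_n^\gamma$ with respect to $\mu$ is bounded and at least $\gamma$, as required.
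\end{proof}

\end{document}
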